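# Individual Treatment Effects with Many Covariate Cells and a Weak Instrument: Minimax Rates and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Marmer and Yu (2023) develop inference on the density of individual treatment effects (ITEs) in a binary triangular model with rank invariance, holding the number of covariate cells and the strength of the instrument fixed. We let both vary freely. There are $G$ cells with unrelated structural functions, each with $2m$ observations per instrument value. Outcomes and the density of ranks are bounded, and complier shares have a known common order $\lambda$. For every $(G,m,\lambda)$, we find the minimax risk, up to constants, for the ITE distribution in Wasserstein distance and for its mean. Under smoothness and transversality conditions, we also find it for the distribution function and the density at a point. With $\mu=m\lambda^2$, uniformly consistent estimation is possible if and only if $m\to\infty$ and $\mu+\log G/\log(2+1/\mu)\to\infty$. The distribution can therefore be learned in designs where no individual effect can. A rank statistic that estimates no ITE attains all the rates. We also give a finite-sample confidence band and, in the smooth case, the exact order of the number of cells at which parametric-rate inference breaks down.

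## 1 Introduction

A treatment may help some people and hurt others, so the distribution of its effects matters along with their mean. Vuong and Xu (2017, VX hereafter) show that each individual treatment effect (ITE) is identified in a nonseparable triangular model with a binary treatment, a binary instrument and rank invariance. Feng, Vuong and Xu (2020, FVX hereafter) estimate the ITEs separately in each covariate cell and pool these pseudo ITEs. Ma, Marmer and Yu (2023, MMY hereafter) derive the limit distribution of the resulting density estimator. They find that the first step raises its variance and leaves its leading bias unchanged. Ma, Marmer and Yu (2025) treat the cumulative distribution function (CDF).

This theory lets the information in every cell grow while the number of cells stays fixed. Yet rank invariance is most plausible after fine conditioning, which produces many small cells. A cell with $4m$ observations and complier share $\lambda$ carries information of order $\mu=m\lambda^2$. In MMY's application, the first stage is about $0.06$, and cells with as few as $1\%$ of about $225{,}000$ observations are retained. These figures give $\mu\approx2$. It is then natural to ask whether true heterogeneity can be separated from estimation noise at all.

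We answer this question for $G$ equally sized, balanced cells with bounded outcomes, bounded rank densities and complier shares of a known common order.

Our first contribution is the minimax rate, for all $(G,m,\lambda)$, for the ITE distribution and for the average treatment effect (ATE). When $\mu$ is bounded, no ITE can be estimated uniformly consistently, and pooling pseudo ITEs fails however large $G$ is. Nevertheless, the distribution can be recovered exactly when $m,G\to\infty$ and $\mu=G^{-o(1)}$. The ATE requires the same condition. In contrast, the local average treatment effect (LATE) requires only $G\mu\to\infty$.

Our second contribution concerns smooth models of the kind studied by MMY. With $P$ derivatives of the ITE density, we find the minimax rates for the CDF and the density at a point, again for all $(G,m,\lambda)$. When $\mu,G\to\infty$ and the variance is nondegenerate, the normal limit of the fixed-$G$ theory remains attainable if $G=o(\mu^P\log^{P+1}\mu)$. No estimator keeps its rate when $G$ is of larger order than $\mu^P\log^{P+1}\mu$. We also construct a uniform confidence band (UCB) for the CDF that is valid in finite samples without smoothness.

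The estimator rests on a sign identity. A person's effect is at most $v$ exactly when a certain difference of two observable probabilities is nonnegative. Powers of that difference have unbiased estimators, however weak the instrument. We can therefore replace the sign by a polynomial and avoid estimating counterfactual mappings.

Polynomial approximation and the dual method of moment matching are established tools; see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). The closest statistical results concern $G$ coins tossed $m$ times each. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/m$ and $(m\log G)^{-1/2}$ for the distribution of the success probabilities, in different ranges of $m$. Recent preprints treat threshold functionals of such mixtures (arXiv:2612.48663) and averages of quantile functions (arXiv:2612.35086). Jochmans and Weidner (2024) correct the leading bias in the distribution of noisy scalar estimates. Here each cell has an infinite-dimensional parameter, the target depends on a coupling of two latent distributions, and the instrument may be arbitrarily weak. Comparing treatment-adjusted outcomes across instrument values is familiar from Chernozhukov and Hansen (2005) and Imbens and Rosenbaum (2005). Our variance calculation builds on MMY's observation that the first-step error is rough in the rank.

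Section 2 presents the model and the estimator. Section 3 gives the minimax rates, and Section 4 treats inference. Proofs are in the appendices. The paper is theoretical, and we do not study data-driven tuning.

## 2 Model and the rank estimator

In cell $x\in\{1,\dots,G\}$, the outcome and the treatment satisfy

$$
Y=Q_{Dx}(U),\qquad D=D(Z),\qquad D(z)=\mathbb 1(\eta\le s_x(z)).
$$

The instrument $Z\in\{0,1\}$ is independent of $(U,\eta)$ within the cell, and $s_x(0)<s_x(1)$. The functions $Q_{0x},Q_{1x}$ are continuous and strictly increasing on $[0,1]$. Compliers, for whom $D(0)<D(1)$, have share $\lambda_x>0$. The disturbance $U$ is continuously distributed on $[0,1]$ and is normalized to be uniform among compliers. This is the model of VX. No restriction links different cells.

The ITE is $\Delta=\Delta_x(U):=Q_{1x}(U)-Q_{0x}(U)$. Let $F_x$ be its CDF in cell $x$. Our targets are

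$$
F:=\frac1G\sum_{x=1}^GF_x,\qquad \tau:=\int v\,dF(v),\qquad f:=F'.
$$

Each cell has two arms, $Z=0$ and $Z=1$. We observe $2m$ i.i.d. draws of $(Y,D)$ in each arm, independently across arms and cells, so that $n=4mG$. A number $\lambda\in(0,1]$ with $\lambda_x\le\lambda$ for all $x$ is known, and $\mu:=m\lambda^2$.

Let $R_{dx}$ be the CDF of $Q_{dx}(U)$ among compliers. Always-takers and never-takers contribute equally to both arms. Hence, in cell $x$,

$$
T_x(y,v):=\Pr[Y-vD\le y\mid Z=1]-\Pr[Y-vD\le y\mid Z=0]=\lambda_x\{R_{1x}(y+v)-R_{0x}(y)\}.
$$

For a given unit, put $y=Y-vD$ and define

$$
r(v)=(r_0,r_1):=(R_{0x}(y),R_{1x}(y+v)),\qquad t(v):=\frac{T_x(y,v)}{\lambda}=\frac{\lambda_x}{\lambda}(r_1-r_0)\in[-1,1].
$$

If $D=0$, then $r=(U,R_{1x}(Q_{0x}(U)+v))$. If $D=1$, then $r=(R_{0x}(Q_{1x}(U)-v),U)$. In both cases $t(v)$ is nondecreasing in $v$, and for $U\in(0,1)$,

$$
\Delta\le v\iff t(v)\ge0. \tag{1}
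$$

For unit $i$, let $n_{zi}:=2m-\mathbb 1(Z_i=z)$. Let $N_{zi}(v)$ count the other units $j$ in the same cell with $Z_j=z$ and $Y_j-vD_j\le Y_i-vD_i$. Write $(a)_l=a(a-1)\cdots(a-l+1)$. For $k\le m$, the statistic

$$
\widehat T_{ik}(v):=\sum_{l=0}^k\binom kl(-1)^{k-l}\frac{(N_{1i}(v))_l\,(N_{0i}(v))_{k-l}}{(n_{1i})_l\,(n_{0i})_{k-l}}
$$

is unbiased for $(\lambda t_i(v))^k$ given unit $i$. For a polynomial $S(t)=\sum_k\beta_kt^k$ of degree at most $m$, define

$$
\widehat F_x(v;S):=\frac1{4m}\sum_{i\in\text{cell }x}\sum_k\beta_k\lambda^{-k}\widehat T_{ik}(v),\qquad \widehat F(v;S):=\frac1G\sum_x\widehat F_x(v;S).
$$

By (1), $S$ should approximate $H(t):=\mathbb 1(t\ge0)$. Fix an integer $P\ge1$ and an even $C^\infty$ function $\chi$ supported on $[-1,1]$ with $\chi(0)=1$. For real $J\in[1,m]$, set

$$
\chi_P(y):=\sum_{i=1}^{P+1}(-1)^{i-1}\binom{P+1}i\chi(iy),\qquad 
S_J(t):=\frac12+\frac2\pi\sum_{j\ge1\text{ odd}}\chi_P\!\left(\frac jJ\right)\frac{\sin(j\arcsin(t/2))}j .
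$$

This is a polynomial of degree at most $J$. We write $\widehat F(v):=\widehat F(v;S_J)$, and likewise $\widehat F_x(v)$. The density estimator is

$$
\widehat f(v):=-J\int K'(z)\,\widehat F(v+z/J)\,dz,
$$

where $K$ is a $C^1$ kernel of order at least $P$ supported on $[-1,1]$.

## 3 Minimax properties of the rank estimator

### 3.1 Assumptions

**Assumption 1 (DGP).** For a constant $B\ge2$ and every $x$: (a) $|Q_{dx}|\le B$ for $d=0,1$; (b) $\lambda/B\le\lambda_x\le\lambda$; (c) $U$ has a density bounded by $B$.

Let $\mathcal M$ be the resulting class. All effects lie in $I:=[-2B,2B]$, and we estimate the ATE by $\widehat\tau:=2B-\int_I\widehat F$. The class allows ITE distributions with atoms and with unbounded densities.

**Assumption 2 (Smoothness at $v$).** For every $x,d,z$:

(a) $Q_{dx}$ has $P+1$ continuous derivatives, and the sub-density of $U$ on $\{D(z)=d\}$ has $P$. These derivatives are bounded by $B$, and $Q_{dx}'\ge1/B$.

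(b) If $|\Delta_x(u)-v|\le1/B$, then $u\in[1/B,1-1/B]$ and $|\Delta_x'(u)|\ge1/B$.

Let $\mathcal M_P(v)$ be the class satisfying both assumptions. Assumption 2 is a local version of MMY's conditions, made uniform over cells. It gives $f$ $P$ bounded derivatives near $v$. The supports of the potential outcomes need not be known.

### 3.2 Rates of convergence

All rates are determined by

$$
\Gamma(J):=\left(1+\frac J\mu\right)^J-1,\qquad 
J_\gamma:=\max\Big(\{1\}\cup\{J\in[1,m]:J^\gamma\,\Gamma(J)\le G\}\Big),\quad\gamma\ge0.
$$

Put $J_*:=\max\{\sqrt\mu,J_1\}$. We write $\asymp$ for equality up to positive factors that do not depend on $(G,m,\lambda)$. For $G\ge3$ and any fixed $\epsilon\in(0,1)$,

$$
J_\gamma\asymp
\begin{cases}
(G\mu)^{1/(\gamma+2)}, & G\le\mu^{\gamma/2},\\[2pt]
\sqrt{\mu\log G}, & \mu\ge\log G,\ \ \mu^{\gamma/2}\le G^{1-\epsilon},\\[2pt]
1\vee\min\left\{m,\dfrac{\log G}{\log(e\mu^{-1}\log G)}\right\}, & \mu\le\log G.
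\end{cases}
\tag{2}
$$

Let $W_1(\bar F,F):=\int|\bar F-F|$ be the Wasserstein distance. The infima below run over all estimators.

**Theorem 1.** *For all $G,m\ge1$ and $\lambda\in(0,1]$,*

$$
\inf_{\bar F}\sup_{\mathcal M}\mathrm E\,W_1(\bar F,F)\asymp\frac1{J_*},\qquad 
\inf_{\bar\tau}\sup_{\mathcal M}\mathrm E|\bar\tau-\tau|\asymp\frac1{J_0}.
$$

*For suitable choices of $J$, the first rate is attained by $\widehat F$, clipped to $[0,1]$ and monotonically rearranged on $I$, and the second by $\widehat\tau$.*

The next result describes the limits of estimating the ITEs first.

**Theorem 2.** *There is $c>0$ such that the following hold for all $(G,m,\lambda)$.*

*(a) If $\bar F=G^{-1}\sum_x\bar F_x$, where each $\bar F_x$ is a CDF computed from the data in cell $x$, then $\sup_{\mathcal M}\mathrm E\,W_1(\bar F,F)\ge c\min\{1,\mu^{-1/2}\}$.*

*(b) For any sampled unit $i$ and any estimator $\bar\Delta_i$ based on all the data, $\sup_{\mathcal M}\mathrm E|\bar\Delta_i-\Delta_i|\ge c\min\{1,\mu^{-1/2}\}$.*

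Part (a) covers the empirical CDF of the FVX pseudo ITEs. Our estimator escapes the bound because its cell-level terms need not be CDFs.

**Theorem 3.** *Fix $P\ge1$ and $v$, and let $B$ exceed a constant depending on $(P,v)$. For all $G,m\ge1$ and $\lambda\in(0,1]$,*

$$
\inf_{\bar F}\sup_{\mathcal M_P(v)}\mathrm E|\bar F(v)-F(v)|\asymp\min\{1,(G\mu)^{-1/2}\}+J_{2P-1}^{-(P+1)},
$$

$$
\inf_{\bar f}\sup_{\mathcal M_P(v)}\mathrm E|\bar f(v)-f(v)|\asymp J_{2P-1}^{-P}.
$$

*The estimators $\widehat F(v)$ and $\widehat f(v)$ attain these rates with a common choice of $J$.*

**Corollary 1.** *Along any sequence of designs $(G,m,\lambda)$, each of the four minimax risks in Theorems 1 and 3 tends to zero if and only if*

$$
m\to\infty\qquad\text{and}\qquad \mu+\frac{\log G}{\log(2+1/\mu)}\to\infty .
$$

**Remark 1.** Suppose $\mu\asymp1$, so that the instrument is weak in every cell. If $m\ge\log G$ and $G\to\infty$, the Wasserstein rate is $\log\log G/\log G$. This is slow, but Theorem 2 gives pooled pseudo ITEs a worst-case error of constant order. For fixed $(m,\lambda)$ and $G\to\infty$, the minimax risk settles at order $1/m$, whatever the value of $\lambda$.

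**Remark 2.** The pooled Wald ratio estimates the LATE with error $O_p((G\mu)^{-1/2})$ when $G\mu\to\infty$. For $\mu=G^{-0.01}$, the LATE is thus estimated at a polynomial rate, while the ATE is not uniformly consistently estimable. This is the statistical cost of extrapolating from compliers by rank invariance. It does not come from vanishing densities. The lower bounds in Theorem 1 use complier outcome densities between $1/3$ and $3$.

**Remark 3.** For $G\le\mu^{P-1/2}$, the density rate is $(n\lambda^2)^{-P/(2P+1)}$, the usual pointwise rate at sample size $n\lambda^2$. In the second regime of (2) it is $(\mu\log G)^{-P/2}$, so additional cells help only logarithmically.

## 4 Inference

### 4.1 Standard errors

Let $u_{xj}$ be the roots of $\Delta_x(u)=v$. Let $w_{dx}$ be the sub-density of $U$ on $\{D=d\}$, averaged over the two arms. Define

$$
c_{xj}:=\frac{w_{0x}Q_{1x}'+w_{1x}Q_{0x}'}{|\Delta_x'|}(u_{xj}),\qquad 
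\sigma_x^2:=\frac{F_x(v)(1-F_x(v))}{4m}+\frac{\mathrm{Var}\big[\sum_jc_{xj}\mathbb 1(U\le u_{xj})\big]}{m\lambda_x^2},
$$

and $\sigma^2:=G^{-2}\sum_x\sigma_x^2$. The quantity $\sigma_x^2$ is the single-cell variance in Theorem 1 of Ma, Marmer and Yu (2025).

For even $m$, split each arm of each cell in half. Compute $\widehat F_x^{(1)}$ and $\widehat F_x^{(2)}$ from the two half-cells with the same $J$, and set

$$
\widehat\sigma^2:=\frac1{4G^2}\sum_x\big(\widehat F_x^{(1)}(v)-\widehat F_x^{(2)}(v)\big)^2 .
$$

**Theorem 4.** *Let $\mu\to\infty$ and $G\to\infty$.*

*(a) Consider a sequence of models in $\mathcal M_P(v)$ with $m$ even, $\liminf G\mu\sigma^2>0$ and $G=o(\mu^P\log^{P+1}\mu)$. Take $J=c\sqrt{\mu\log\mu}$, where $c>0$ is below a constant depending only on $(P,\chi)$. Then*

$$
\frac{\widehat F(v)-F(v)}\sigma\to_d\mathrm N(0,1),\qquad \frac{\widehat\sigma}\sigma\to_p1 .
$$

*(b) Let $B$ be as in Theorem 3. If $G/(\mu^P\log^{P+1}\mu)\to\infty$, then*

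$$
\sqrt{G\mu}\,\inf_{\bar F}\sup_{\mathcal M_P(v)}\mathrm E|\bar F(v)-F(v)|\to\infty.
$$

At $v=0$, part (a) gives a confidence interval for the share of people harmed by the treatment. It requires no estimate of a complier density.

### 4.2 Finite-sample UCB

For an integer $J\in[1,m]$, Appendix B gives polynomials $S_J^-\le H\le S_J^+$ on $[-1,1]$ of degree at most $J$. For $\alpha\in(0,1)$, put

$$
v_l:=-2B+\frac{4Bl}J\quad(0\le l\le J),\qquad z_\alpha:=\left\{\frac{18J(1+6J/\mu)^J}{\alpha G}\right\}^{1/2}.
$$

For $v\in[v_l,v_{l+1})$, define

$$
CB(v):=\big[\widehat F(v_l;S_J^-)-z_\alpha,\ \widehat F(v_{l+1};S_J^+)+z_\alpha\big]\cap[0,1].
$$

**Theorem 5.** *(a) In the model of Section 2 with $|Q_{dx}|\le B$, for all $(G,m,\lambda)$ and every integer $J\in[1,m]$,*

$$
\Pr\big[F(v)\in CB(v)\text{ for all }v\in[-2B,2B)\big]\ge1-\alpha .
$$

*(b) If Assumption 1 holds, $G\ge\mu^2$ and $J=1\vee\lfloor J_3/6\rfloor$, the expected area of the band is at most $C/J_*$, where $C$ depends only on $(B,\alpha)$.*

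The band is conservative. With many cells, however, its area is at most of the order of the minimax estimation risk.

## References

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Feng, Q., Q. Vuong and H. Xu (2020). Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association* 115.

Imbens, G. W. and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument. *Journal of the Royal Statistical Society A* 168.

Jochmans, K. and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory* 40.

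Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Ma, J., V. Marmer and Z. Yu (2023). Inference on individual treatment effects in nonseparable triangular models. *Journal of Econometrics* 235.

Ma, J., V. Marmer and Z. Yu (2025). Inference on the distribution of individual treatment effects in nonseparable triangular models. arXiv:2509.15401.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the AMS* 12.

Vinayak, R. K., W. Kong, G. Valiant and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8.

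Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

*Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.* arXiv:2612.48663.

*Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes.* arXiv:2612.35086.

## Appendix A Proofs of Theorems in Section 3

### A.1 Notation and preliminary results

Constants $c,C$, and those implicit in $\lesssim$, do not depend on $(G,m,\lambda,J)$ or on the model. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Within a cell we often drop the index $x$, and we put $\kappa:=\lambda_x/\lambda$. Let

$$
\omega(t):=(1+J|t|)^{-P-3},\qquad \Sigma_A(J):=\sum_{1\le k\le J}\left(\frac{AJ^2}{k\mu}\right)^k .
$$

**Lemma 1.** *Let $J,A\ge1$.*

*(a) $J^2/\mu\le\Gamma(J)\le e^{J^2/\mu}-1$. In particular, $\Gamma(J)\le2J^2/\mu$ if $J^2\le\mu$.*

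*(b) $1+\Sigma_A(J)\le(1+AJ/\mu)^J$ and $(1+J^2/\mu)\Sigma_A(J)\le\Gamma((A+1)J)$.*

*(c) If $J_\gamma>1$, then $J_\gamma^\gamma\Gamma(J_\gamma)\le G$ and $J_\gamma^2\le G\mu$. If $J_\gamma\le J<m$, then $J^\gamma\Gamma(J)\ge G$.*

**Proof.** Part (a) follows from Bernoulli's inequality and $1+y\le e^y$. For (b), let $N=\lfloor J\rfloor$. Since $\binom Nk\ge(N/k)^k$,

$$
1+\Sigma_A(J)\le\{1+AJ^2/(N\mu)\}^N\le(1+AJ/\mu)^J.
$$

Hence $(1+J^2/\mu)\Sigma_A(J)\le(1+\Gamma(J))(1+\Gamma(AJ))-1\le\Gamma((A+1)J)$. Part (c) follows from (a), continuity and monotonicity. ∎

**Lemma 2.** *There is $C_1\ge1$, depending only on $(P,\chi)$, such that for $|t|\le1$ and $1\le k\le J$,*

$$
|S_J(t)-H(t)|\le C_1\omega(t),\qquad |S_J^{(k)}(t)|/k!\le(C_1J/k)^k\omega(t).\tag{3}
$$

*Moreover, for fixed $t_0\in(0,1]$ and $g\in C^P[0,t_0]$,*

$$
\Big|\int_0^{t_0}(S_J-H)g\Big|\lesssim J^{-P-1}\|g\|_{C^P},\tag{4}
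$$

*and the same holds on $[-t_0,0]$.*

**Proof.** Let $\Lambda$ be the inverse Fourier transform of $\chi_P$. It is even and entire, $\int\Lambda=1$, and $|\Lambda(z)|\le C(1+|z|)^{-P-4}e^{|\mathrm{Im}\,z|}$. Since $\sum_i(-1)^{i-1}\binom{P+1}ii^j=0$ for $1\le j\le P$, its one-sided moments vanish:

$$
\int_0^\infty y^j\Lambda(y)\,dy=0,\qquad1\le j\le P.\tag{5}
$$

The Fourier series of the square wave gives

$$
S_J(2\sin\vartheta)=\int J\Lambda(J(\vartheta-y))\,\mathbb 1(\sin y>0)\,dy .
$$

This identity and $\int J\Lambda(J(\vartheta-y))\,dy=1$ extend to complex $\vartheta$ by analyticity.

Let $\vartheta_0=\arcsin(t/2)$. If $|z-t|\le k/(2J)$, then $|z|\le3/2$, and $\vartheta=\arcsin(z/2)$ satisfies $|\vartheta-\vartheta_0|\le k/(2J)$. Also, $\mathbb 1(\sin y>0)=H(t)$ when $|y-\vartheta_0|<|\vartheta_0|$. Therefore

$$
|S_J(z)-H(t)|\le\int_{|y-\vartheta_0|\ge|\vartheta_0|}J|\Lambda(J(\vartheta-y))|\,dy\le Ce^{k/2}(1+k)^{P+4}\omega(t).
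$$

Cauchy's estimate proves (3).

For $0<\vartheta\le\pi/6$, we have $S_J(2\sin\vartheta)-1=-E(J\vartheta)+O(J^{-P-3})$, where $E(y):=\int_y^\infty\Lambda$. By (5), $\int_0^\infty y^jE(y)\,dy=0$ for $0\le j<P$. Substitute $t=2\sin\vartheta$ in (4) and expand $2g(2\sin\vartheta)\cos\vartheta$ at zero to degree $P-1$. The polynomial part contributes only through the tail of $E$, which gives $O(J^{-P-3})$. The remainder contributes $O(\int_0^\infty\vartheta^P|E(J\vartheta)|\,d\vartheta)=O(J^{-P-1})$. The negative side follows from $S_J(-t)=1-S_J(t)$. ∎

**A split version of the estimator.** In each arm of a cell, call the first $m$ units *anchors*. Arrange the remaining units in $m$ pairs, with one member from each arm. For $r\in[0,1]^2$, let $\xi_j(r)$ be the value of $\mathbb 1(U\le r_D)$ for the $Z=1$ member of pair $j$, minus its value for the $Z=0$ member. Then $\mathrm E\xi_j(r)=\lambda_x(r_1-r_0)$ and $\mathrm{Var}\,\xi_j(r)\le1/2$. Define

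$$
M_k(r):=\binom mk^{-1}\sum_{j_1<\dots<j_k}\prod_{l=1}^k\{\xi_{j_l}(r)-\mathrm E\xi_{j_l}(r)\}.
$$

Products over different index sets are orthogonal. Hence $M_k(r)$ and $M_l(r')$ are orthogonal for $k\ne l$, and

$$
\|M_k(r)\|_2^2\le\Big(\frac k{2m}\Big)^k,\qquad \|M_k(r)-M_k(r')\|_2^2\le C\Big(\frac km\Big)^k|r-r'|.\tag{6}
$$

For the second bound, telescope the product. Then use $\mathrm{Var}(\xi_j(r)-\xi_j(r'))\lesssim|r-r'|$, which follows from Assumption 1(c), and the boundedness of $k^22^{1-k}$.

For an anchor $i$ with $r=r_i(v)$ and $t=t_i(v)$, put

$$
\Psi_i(v):=\sum_k\frac{\beta_k}{\lambda^k}\binom mk^{-1}\sum_{j_1<\dots<j_k}\prod_{l=1}^k\xi_{j_l}(r)=S(t)+\sum_{k\ge1}\frac{S^{(k)}(t)}{k!\,\lambda^k}M_k(r).\tag{7}
$$

The second equality is the binomial expansion around $\mathrm E\xi_j(r)=\lambda t$.

For any other unit, $Y-vD\le Y_i-vD_i$ holds exactly when $U\le r_D$, almost surely. Under a random relabeling within arms, each unit is an anchor with probability $1/2$, and the pair members are then drawn without replacement from the other units. It follows that $\widehat F_x(v;S)$ is the average of $(2m)^{-1}\sum_{\text{anchors}}\Psi_i(v)$ over all relabelings. The two statistics have the same mean, and Jensen's inequality transfers moment bounds from the split statistic to $\widehat F_x$.

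For $S=S_J$, set $b_k:=(C_1J/k)^k(k/\mu)^{k/2}$ and $C_0:=C_1^2+1$. Given the anchors, the $k$th term on the right of (7) has $L^2$ norm at most $b_k\omega(t)$. By Lemma 1,

$$
(1+J^2/\mu)\sum_{1\le k\le J}b_k^2\le\Gamma(C_0J).\tag{8}
$$

### A.2 Upper bounds

**Proof of the upper bounds in Theorem 1.** Let $V:=1+\Gamma(C_0J)$ and $\Omega_i:=\int_I\omega(t_i(v))\,dv\le4B$. On $\{D_i=0\}$, substitute $y=Q_0(u)+v$ and integrate over $u$ first:

$$
\mathrm E[\Omega_i\mathbb 1(D_i=0)]\le B\int_{-3B}^{3B}\int_0^1\omega(\kappa(R_1(y)-u))\,du\,dy\lesssim1/J.\tag{9}
$$

The case $D_i=1$ is symmetric. The average of the $\Omega_i$ over anchors thus has second moment $O(J^{-2}+(mJ)^{-1})=O(J^{-2})$.

Given the anchors, $\Psi_i(v)-\mathbb 1(\Delta_i\le v)$ has mean $O(\omega(t_i(v)))$ and $L^2$ norm $O(V^{1/2}\omega(t_i(v)))$, by (1), (3) and (8). Let $\widetilde F_x$ be the empirical CDF of the true ITEs in cell $x$, and let $e_x:=\widehat F_x-\widetilde F_x$. Jensen's and Minkowski's inequalities give

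$$
\int_I|\mathrm Ee_x|\lesssim\frac1J,\qquad \mathrm E\int_Ie_x^2\lesssim\frac VJ,\qquad \mathrm E\Big(\int_I|e_x|\Big)^2\lesssim\frac V{J^2}.
$$

Since cells are independent,

$$
\mathrm E\int_I|\widehat F-F|\lesssim\frac1{\sqrt{Gm}}+\min\left\{\frac{\sqrt V}J,\ \frac1J+\sqrt{\frac V{GJ}}\right\},\qquad 
\mathrm E|\widehat\tau-\tau|\lesssim\frac1{\sqrt{Gm}}+\frac{1+\sqrt{V/G}}J .
$$

Suppose $J_*\ge C_0$, and take $J=J_*/C_0$. If $J_*=\sqrt\mu$, then $V\le e$. Otherwise $J_*=J_1>\sqrt\mu$, so $V\le2\Gamma(J_1)\le2G/J_1$. In both cases $Gm\ge J_*^2$, and the first risk is $O(1/J_*)$. Clipping and monotone rearrangement do not increase the $L^1$ distance to $F$ (Chernozhukov, Fernández-Val and Galichon, 2009).

Suppose $J_0\ge C_0$, and take $J=J_0/C_0$. Then $V\le1+G$ and $Gm\ge J_0^2$, so the second risk is $O(1/J_0)$. If $J_*$ or $J_0$ is below $C_0$, the corresponding rate is of constant order. We then take $J=1$, for which $S_J\equiv1/2$. ∎

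For the smooth class, we need the law of $t(s)$ near zero. Let $c_1:=1/(4B^3)$ and $t_0:=c_1/(2B^2)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold and $|s-v|\le c_1/2$. Fix $D=d$, and view $r=r(s)$ and $t=t(s)$ as functions of $u$. The set $\{u:|t|<t_0\}$ is a disjoint union of a bounded number of intervals:*

*(i) one for each root $u_*=u_j$, mapped by $t$ onto $(-t_0,t_0)$;*

*(ii) at most one for each endpoint $u_*\in\{0,1\}$, mapped onto $(-t_0,0]$ or $[0,t_0)$.*

*On each interval, $|r-(u_*,u_*)|\lesssim|t|+|s-v|$, and the image of $w_d(u)\,du$ under $t$ has a density with bounded $C^P$ norm. In case (i), this density equals*

$$
\frac{w_d(u_j)Q_{1-d}'(u_j)}{\kappa|\Delta'(u_j)|}+O(|t|+|s-v|).\tag{10}
$$

*Also, $F_x$ has $P+1$ bounded derivatives on $[v-c_1/2,v+c_1/2]$.*

**Proof.** By symmetry, take $d=0$. By Assumption 2(b), each component of $\{|\Delta-v|\le c_1\}$ lies in $[1/B,1-1/B]$ and is mapped diffeomorphically onto $[v-c_1,v+c_1]$. It contains one root and has length at least $c_1/B$. This bounds the number of roots, and a change of variables gives the claim about $F_x$.

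If $0<r_1<1$, then $Q_1(r_1)-Q_1(u)=s-\Delta(u)$, so

$$
B^{-1}|s-\Delta(u)|\le|r_1-u|\le B|s-\Delta(u)|.\tag{11}
$$

On a component, $|s-\Delta(u)|\le3c_1/2<B^{-2}$, which ensures $0<r_1<1$. There,

$$
\partial_ut=\kappa\{Q_0'(u)-Q_1'(r_1)\}/Q_1'(r_1).
$$

By (11), the expression in braces is within $1/(2B)$ of $-\Delta'(u)$. Hence $|\partial_ut|\ge1/(2B^3)$. At the two ends of the component, $t$ has opposite signs and $|t|\ge t_0$. This gives (i), with density $w_0(u)/|\partial_ut|$. Moreover, $|u-u_j|\le B|\Delta(u)-v|\lesssim|t|+|s-v|$, which gives the bound on $r$ and (10).

Outside the components, (11) shows that $|t|<t_0$ forces $r_1\in\{0,1\}$. Suppose $r_1=0$. Then $t=-\kappa u$, $u<Bt_0$ and $\Delta(u)\ge s$. By Assumption 2(b), $\Delta>v+1/B$ throughout $[0,Bt_0]$. On this whole interval,

$$
Q_0(u)+s\le Q_1(0)+B^2t_0+c_1/2-1/B<Q_1(0),
$$

so $r=(u,0)$ and $t=-\kappa u$. This gives the interval $[0,t_0/\kappa)$ in (ii), with the stated properties. The case $r_1=1$ is symmetric. ∎

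Let $\widetilde R_{zx}$ be the empirical CDF of $U$ in arm $z$, and define

$$
\mathcal L_x:=\widetilde F_x(v)-F_x(v)+\lambda_x^{-1}\sum_jc_{xj}\{\widetilde R_{1x}(u_{xj})-\widetilde R_{0x}(u_{xj})\}.
$$

Since $U$ has the same law in both arms, $\mathrm E\mathcal L_x=0$ and $\mathrm E\mathcal L_x^2=\sigma_x^2\lesssim1/\mu$. Since $\mathcal L_x$ is a sum of $4m$ independent terms of size $O(1/(m\lambda))$, we also have $\mathrm E\mathcal L_x^4\lesssim1/\mu^2$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, $2/c_1\le J\le m$ and $|s-v|\le1/J$. Then*

$$
|\mathrm E\widehat F_x(s)-F_x(s)|\lesssim J^{-P-1},\qquad \mathrm{Var}\big(\widehat F_x(s)-\mathcal L_x\big)\lesssim J^{-3}\Gamma(C_0J).
$$

**Proof.** Let $\mathrm E_a$ denote integration over one anchor, with sub-densities $w_0,w_1$. The bias is $\mathrm E_a(S_J-H)(t(s))$. The region $|t|\ge t_0$ contributes $O(J^{-P-3})$. On each side of zero, apply (4) and Lemma 3. The density of $t$ may jump at zero because of the endpoint intervals, which is why one-sided moments were needed in (5).

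For the variance, it suffices to treat the split statistic. Up to a constant, this is

$$
\frac1{2m}\sum_{\text{anchors}}\{\Psi_i(s)-\mathbb 1(\Delta_i\le v)\}-\frac1{\lambda\kappa}\sum_jc_jM_1(u_j,u_j).
$$

We condition on the pairs and bound the two parts of the variance decomposition.

*Expected conditional variance.* Lemma 3 gives $\mathrm E_a\omega(t)\lesssim1/J$ and $|F_x(s)-F_x(v)|\lesssim1/J$. The anchors are independent, so this part is at most a constant times

$$
\frac{1+\sum_kb_k^2}{mJ}\le J^{-3}\,\frac{J^2}\mu\Big(1+\sum_kb_k^2\Big)\le J^{-3}\Gamma(C_0J).
$$

The last step uses $b_1^2\ge J^2/\mu$ and (8).

*Variance of the conditional mean.* The centered conditional mean is the orthogonal sum over $k$ of

$$
X_k:=\mathrm E_a\left[\frac{S_J^{(k)}(t)}{k!\,\lambda^k}M_k(r)\right]-\frac{\mathbb 1(k=1)}{\lambda\kappa}\sum_jc_jM_1(u_j,u_j).
$$

We show that $\|X_k\|_2\lesssim b_kJ^{-3/2}$. The region $|t|\ge t_0$ contributes $O(b_kJ^{-3})$. On each interval of Lemma 3, replace $M_k(r)$ by $M_k(u_*,u_*)$. By (3) and (6), the $L^2$ error is at most

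$$
Cb_k\int\omega(t)(|t|+1/J)^{1/2}dt\lesssim b_kJ^{-3/2}.
$$

The endpoint intervals now contribute zero, since $\xi_j(0,0)=\xi_j(1,1)=0$ almost surely. On the other intervals, replace the density of $t$ by the leading term in (10). This costs $O(b_kJ^{-2})$. Finally, (3) gives

$$
\int_{-t_0}^{t_0}\frac{S_J^{(k)}(t)}{k!}\,dt=\frac{S_J^{(k-1)}(t_0)-S_J^{(k-1)}(-t_0)}{k!}=\mathbb 1(k=1)+O\big((C_1J/k)^kJ^{-3}\big).
$$

The leading terms in (10) sum over $d$ to $c_j/\kappa$, so the main term for $k=1$ cancels. Thus $\sum_k\|X_k\|_2^2\lesssim J^{-3}\sum_kb_k^2$, and (8) completes the proof. ∎

**Proof of the upper bounds in Theorem 3.** If $J_{2P-1}<2C_0/c_1$, take $J=1$. Otherwise take $J=J_{2P-1}/C_0$. Then $G\mu\ge1$ and $\Gamma(C_0J)/G\le J^{1-2P}$. By Lemma 4 and independence,

$$
\sup_{|s-v|\le1/J}\Big\|\widehat F(s)-F(s)-\frac1G\sum_x\mathcal L_x\Big\|_2\lesssim J^{-P-1}.
$$

The linear term has standard deviation $O((G\mu)^{-1/2})$, which proves the CDF bound. It does not depend on $s$ and $\int K'=0$, so it drops out of $\widehat f(v)$. Hence $\widehat f(v)$ is within $O(J^{-P})$ in $L^2$ of $\int K(z)f(v+z/J)\,dz=f(v)+O(J^{-P})$. ∎

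### A.3 Lower bounds

Below, $a>0$ is a sufficiently small constant, and constants $C$ do not depend on it.

**A family of cells.** Compliers have share $\lambda/2$. Always-takers and never-takers each have share $p:=(1-\lambda/2)/2\ge1/4$. Let $Q_0(u)=u$. Fix a shift $y_0$ and a CDF $R_*$ with positive density on $[0,1]$. For Lipschitz $\psi$ with $\psi(0)=\psi(1)=0$ and $|\psi'|\le R_*'/2$, define $Q_1$ through its inverse

$$
R_1(y_0+y)=R_*(y)-\psi(y),\qquad y\in[0,1].
$$

Among always-takers, let $Q_1(U)-y_0$ have CDF $R_*$, so that $U$ has density at most $2$. Among never-takers, give $U$ a fixed law with density at most $2$. Drawing $\eta$ from a separate interval for each type generates this cell within the model.

The law of the arm $Z=0$ does not depend on $\psi$. In the arm $Z=1$, only the sub-density of $Y-y_0$ on $\{D=1\}$ does. It equals $(p+\lambda/2)R_*'-\lambda\psi'/2\ge R_*'/4$. Replacing $\psi$ by $\psi+\varphi$ therefore gives a likelihood ratio $1+\ell_\varphi$ per observation in that arm, where $\ell_\varphi$ is linear in $\varphi$, has mean zero, and satisfies

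$$
\mathrm E\ell_\varphi^2\le\lambda^2\int\varphi'^2/R_*'.\tag{12}
$$

Call the family *uniform* if $R_*$ and the never-takers' law are uniform. In that case, $y=Q_1(U)-y_0$ has density $1-(1-p)\psi'$ in the cell, and $\Delta=y_0+\psi(y)$. Since $\int g(\psi)\psi'=0$ for every continuous $g$,

$$
\Delta\text{ has the law of }y_0+\psi(W),\qquad W\sim\mathrm{Unif}[0,1].\tag{13}
$$

**Two testing bounds.** Consider $\psi=\psi_0+\theta\varphi_1+\zeta\varphi_2$, where $\varphi_1'\varphi_2'=0$. Let $\Pi_\pm$ be priors on $(\theta,\zeta)$, each with mass at least $1/2$ at $(0,0)$. Put $\iota_j:=2m\,\mathrm E\ell_{\varphi_j}^2$, computed at $\psi_0$. Both mixture laws of one cell's data have density at least $1/2$ relative to the law at $\psi_0$. Expanding $\prod_{i\le2m}(1+\theta\ell_{\varphi_1}+\zeta\ell_{\varphi_2})$ into orthogonal products bounds their chi-square divergence by

$$
\mathcal D:=2\sum_{k+l\le2m}\frac{\iota_1^k\iota_2^l}{k!\,l!}\Big(\int\theta^k\zeta^l\,d(\Pi_+-\Pi_-)\Big)^2.\tag{14}
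$$

For $G'$ independently drawn cells, Pinsker's inequality bounds the total variation distance by $\mathrm{TV}\le\sqrt{G'\mathcal D}$.

Next, suppose a real parameter lies in a fixed interval of length $\ell$ under both priors, and its prior means differ by $\delta$. Project an estimator onto that interval and compare its two expectations. This shows that its absolute-error risk, averaged over the two priors, is at least

$$
(\delta-\ell\cdot\mathrm{TV})/2.\tag{15}
$$

**Lemma 5.** *Fix $A\ge1$, and let $a$ be small depending on $A$. Let $J\in[1,m]$, $J^2\ge\mu$ and $h:=a/J$. There are an integer $L\in[1,2J]$ and a signed measure $\nu=\delta_0-\rho$ of total mass zero, with $\rho$ supported on $\{h\le|\theta|\le4Lh\}$ and of total variation $\|\rho\|\le2$, such that*

$$
\sum_{k=0}^{2m}\frac{(A\mu)^k}{k!}\Big(\int\theta^k\,d\nu\Big)^2\le\frac{CAa^2\,\mathbb 1(J<m)}{L(1+\Gamma(J))}.
$$

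**Proof.** Let $g$ be a polynomial of degree at most $L$, with supremum norm $\|g\|$ on $[-4Lh,4Lh]$. Bernstein's inequality gives $|g'(\theta)|\le L\|g\|/\sqrt{16L^2h^2-\theta^2}\le\|g\|/(2h)$ for $|\theta|\le h$. Hence

$$
|g(0)|\le\|g\|\le2\max_{h\le|\theta|\le4Lh}|g(\theta)|.
$$

The Hahn–Banach and Riesz theorems give $\rho$ with the stated support and norm such that $\nu$ annihilates all such $g$.

If $J=m$, take $L=2m$, and the sum is zero. Otherwise take $L=\lceil\min\{J,J^2/\mu\}\rceil$. Only terms with $k>L$ remain. Each is at most $4q^k$, where

$$
q:=16eA\mu Lh^2\le32eAa^2\min\{1,\mu/J\}.
$$

For small $a$, we have $2q\le\min\{1,\mu/J\}/3$. If $J\le\mu$, then $(2q)^L\le e^{-J^2/\mu}$. If $J>\mu$, then $(2q)^L\le(\mu/(3J))^J$. Both bounds are at most $1/(1+\Gamma(J))$. The sum is therefore at most $8q\,2^{-L}/(1+\Gamma(J))$. ∎

Note that $|\theta|\le8a$ on the support of $\nu$.

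**Proof of the lower bounds in Theorem 1.** We take $\psi_0=\varphi_2=0$. With $\nu_\pm$ the positive and negative parts of $\nu$, use $\Pi_\pm:=\delta_0/2+\nu_\pm/\|\nu\|$. Then $\Pi_+-\Pi_-=\nu/\|\nu\|$ and $2\le\|\nu\|\le3$. In both constructions below, (12) gives $\iota_1\le2\mu$. Hence

$$
\mathcal D\le\frac{Ca^2\,\mathbb 1(J<m)}{L(1+\Gamma(J))}.\tag{16}
$$

*The distribution.* Take $J=J_*$, the uniform family and $\varphi_1(y)=\min\{y,1-y\}$. By (13), $\Delta-y_0$ is $\theta$ times a uniform variable on $[0,1/2]$.

Divide the cells as evenly as possible into $\min\{G,\lceil J/L\rceil\}$ groups. Give group $j$ the shift $y_j:=(j-1)L/J\in[0,1]$. If $J<m$, Lemma 1(c) shows that its size satisfies

$$
G_j\le1+GL/J\le L(1+\Gamma(J)).
$$

By (16), the two mixture laws for a group have $\mathrm{TV}\le Ca$, whether or not $J<m$.

Let $g_j(s):=(h/8-|s-y_j|)_+$. These functions have disjoint supports, so

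$$
W_1(\bar F,F)\ge\sum_j\Big|\int g_j\,d\bar F-\int g_j\,dF\Big|.
$$

Effects in group $j$ lie within $2aL/J$ of $y_j$, so only that group contributes to $\int g_j\,dF$. For a cell in the group, $\int g_j\,dF_x$ equals $h/8$ if $\theta=0$ and is at most $h/32$ if $|\theta|\ge h$. Thus (15) applies with $\ell=hG_j/(8G)$ and $\delta\ge hG_j/(48G)$.

Assign $\Pi_+$ or $\Pi_-$ to the groups by independent fair coins. Data from other groups are then independent of the parameters and data of group $j$. Summing (15) over $j$ gives a risk of at least $ch\asymp1/J_*$.

*The mean.* Take $J=\max\{\sqrt\mu,J_0\}$. Since $\Gamma(\sqrt\mu/2)\le e^{1/4}-1<1$, we have $J\le2J_0$. By (16) and Lemma 1(c), $\mathrm{TV}\le Ca$ for the full sample.

Choose $\varepsilon\in[ah/2,ah]$ with $1/\varepsilon\in2\pi\mathbb Z$, and set $y_0=0$. Let $R_*^{-1}$ have derivative $q_*(u):=1+\frac12\sin(u/\varepsilon)$. Give the never-takers' $U$ the CDF $u+\frac\varepsilon2\sin(u/\varepsilon)$. Let $\varphi(0)=0$, and let $\varphi$ have slope $-1$ on $[1/4,3/4]$ and slope $1$ elsewhere. Then $\varphi(1)=\int\varphi=0$. Put $\varphi_1=\varphi\circ R_*$.

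The mean untreated outcome of each type does not depend on $\theta$, nor does the mean treated outcome of always-takers. Write the other two means as integrals of survival functions and substitute $u=R_*(y)$. Up to an additive constant, the cell's ATE is

$$
\tau(\theta):=(1-p)\theta\int_0^1\varphi\,q_*\,du-\frac{p\varepsilon}2\int_0^1\sin\Big(\frac{u-\theta\varphi(u)}\varepsilon\Big)q_*(u)\,du .
$$

We have $\tau(0)=-p\varepsilon/8$. For $h\le|\theta|\le8a$, integration by parts bounds the first term by $Ca\varepsilon$. The second integrand equals

$$
\sin\frac{u-\theta\varphi}\varepsilon+\frac14\cos\frac{\theta\varphi}\varepsilon-\frac14\cos\frac{2u-\theta\varphi}\varepsilon .
$$

Its integral over each of the three linear pieces of $\varphi$ is $O(\varepsilon+\varepsilon/|\theta|)=O(a)$. Hence $|\tau(\theta)|\le Ca\varepsilon$. For small $a$, (15) applies with $\ell=\varepsilon$ and $\delta\ge\varepsilon/200$. The risk is at least $c\varepsilon\asymp1/J_0$. ∎

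**Proof of Theorem 2.** Use the uniform family with $y_0=0$ and $\psi=\theta\min\{y,1-y\}$. Let $\theta\in\{0,h\}$, where now $h:=a\min\{1,\mu^{-1/2}\}$. By (12) and Pinsker's inequality, the two laws of one cell's data have $\mathrm{TV}\le a$.

For (a), give all cells the same $\theta$, and let $g(s):=(h/8-|s|)_+$. The two values of $\int g\,dF$ differ by at least $3h/32$. Each $\int g\,d\bar F_x$ lies in $[0,h/8]$, so the two expectations of $\int g\,d\bar F$ differ by at most $ah/8$. Since $g$ is 1-Lipschitz, (a) follows.

For (b), vary $\theta$ only in the cell of unit $i$. The event $\{D_i=1,\ Y_i\in[1/4,3/4]\}$ has probability at least $1/8$. On it, $\Delta_i=0$ under one law and $\Delta_i\ge h/4$ under the other. The two risks sum to at least $(1/8-a)h/4$. ∎

**Proof of the lower bounds in Theorem 3.** Let $J=J_{2P-1}$ and $h=a/J$. Use the uniform family with $y_0=v-1/32$ and the following smooth functions:

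- $\psi_0$ is concave and equals $\min\{y,1-y\}/8$ outside $(7/16,9/16)$.
- $\varphi_1$ vanishes at $0$ and $1$, equals $1$ on $[1/8,3/8]$, and equals $-1$ on $[5/8,7/8]$.
- $\varphi_2(y)=ah^{P+1}\varphi((y-1/4)/h)$, where $\varphi$ is supported on $[-1,1]$ and $\varphi(z)=1+z$ for $|z|\le1/2$.

For $|\theta|\le8a$ and $|\zeta|\le1$, the function $\psi=\psi_0+\theta\varphi_1+\zeta\varphi_2$ has bounded $C^{P+1}$ norm and is within $Ca$ of $\psi_0$ in $C^1$. The density of $U$ is $Q_1'$ among always-takers and $1$ among the other types. The function $\psi_0$ crosses $1/32$ only at $1/4$ and $3/4$, with slopes $\pm1/8$. These cells therefore satisfy Assumptions 1 and 2 for small $a$ and large $B$.

If $\zeta=0$, changing $\theta$ moves both crossings by $-8\theta$. By (13), $F_x(v)=1/2$ and $f_x(v):=F_x'(v)=16$. The same values hold for any $\zeta$ if $|\theta|\ge h$. Indeed, on the support of $\varphi_2$ we then have $|\psi_0+\theta\varphi_1-1/32|\ge7h/8>2\sup|\varphi_2|$. If $\theta=0$, direct calculation gives

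$$
F_x(v)-\frac12=-\frac{\zeta ah^{P+1}}{1/8+\zeta ah^P},\qquad f_x(v)-16=-\frac{8\zeta ah^P}{1/8+\zeta ah^P}.\tag{17}
$$

If $J^2\ge\mu$, take $\nu$ from Lemma 5 with $A=2\int\varphi_1'^2$. Otherwise take $\nu=\delta_0$. Under $\Pi_\pm$, let $(\theta,\zeta)=(0,0)$ with probability $1/2$. With the remaining probability, draw $\theta$ from $|\nu|/\|\nu\|$ and set $\zeta=\pm(d\nu/d|\nu|)(\theta)$. Then

$$
\int\theta^k\zeta^l\,d(\Pi_+-\Pi_-)=\frac{\mathbb 1(l\text{ odd})}{\|\nu\|}\int\theta^k\,d\nu .
$$

By (12), $\iota_1\le A\mu$ and $\iota_2\le Ca^2\mu J^{-2P-1}$. If $J^2\ge\mu$, then $\iota_2\le Ca^2J^{1-2P}$, and (14) with Lemmas 5 and 1(c) gives

$$
\mathcal D\le\frac{Ca^2J^{1-2P}\,\mathbb 1(J<m)}{1+\Gamma(J)}\le\frac{Ca^2}G .
$$

If $J^2<\mu$, then $J<m$ and $G\le2J^{2P+1}/\mu$ by Lemma 1. Hence $\mathcal D\le2\sinh\iota_2\le Ca^2/G$ again. In both cases $\mathrm{TV}\le Ca$.

Under $\Pi_\pm$, the event $\{\theta=0,\zeta\ne0\}$ has probability at least $1/6$, and on it $\zeta=\pm1$. By (17), the prior means of $F(v)$ differ by an amount of order $ah^{P+1}$, and those of $f(v)$ by an amount of order $ah^P$. In both cases $\delta/\ell$ exceeds an absolute positive constant. Then (15) gives the lower bounds $cJ^{-P-1}$ and $cJ^{-P}$.

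For the remaining CDF term, take $h=1/8$ and $\theta=0$. Compare $\zeta=0$ in all cells with $\zeta=\min\{1,(G\mu)^{-1/2}\}$ in all cells. By (12), $\mathrm{TV}\le Ca$. Equations (17) and (15) complete the proof. ∎

**Proof of (2) and Corollary 1.** The first line of (2) follows from Lemma 1(a). For the other two, let $\bar J$ be the displayed expression without truncation at $1$ or $m$. Then $\bar J\log(1+\bar J/\mu)\asymp\log G$ and $\bar J^\gamma\lesssim G^{1-\epsilon/2}$. Since $\log(1+J/\mu)$ increases in $J$, the inequality $J^\gamma\Gamma(J)\le G$ holds for $J\le c\bar J$ and fails for $J\ge1\vee C\bar J$. In the second regime, $\bar J\le\mu\le m$. This proves (2).

For the corollary, $J_\gamma\to\infty$ if and only if $m\to\infty$ and, for each fixed $J$, eventually $J^\gamma\Gamma(J)\le G$. By passing to subsequences, we may assume that $\mu\to\infty$ or that $\mu$ is bounded. In the first case $m\to\infty$ and $\Gamma(J)\to0$, so both conditions hold. In the second case, for all large fixed $J$,

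$$
(2+1/\mu)^J\le1+\Gamma(J)\le J^J(2+1/\mu)^J .
$$

The condition on $\Gamma$ is then equivalent to $\log G/\log(2+1/\mu)\to\infty$. Finally, $J_*\to\infty$ if and only if $J_1\to\infty$, and $\min\{1,(G\mu)^{-1/2}\}\le1/J_\gamma$ by Lemma 1(c). ∎

## Appendix B Proofs of Theorems in Section 4

**Proof of Theorem 4.** (a) Take $c\le1/(2C_0)$. Eventually $2/c_1\le J\le m/2$. By Lemma 1(a), $\Gamma(C_0J)\le\mu^{1/2}$. The same bound holds for half-cells, where $\Gamma$ is computed with $\mu/2$. Lemma 4 then gives, uniformly in $x$,

$$
\mathrm{Var}(\widehat F_x(v)-\mathcal L_x)=o(1/\mu),\qquad \mathrm E\widehat F_x(v)-F_x(v)=o((G\mu)^{-1/2}).
$$

Hence $\widehat F(v)-F(v)=G^{-1}\sum_x\mathcal L_x+o_p(\sigma)$. Lyapunov's theorem applies, because $\sum_x\mathrm E\mathcal L_x^4/(\sum_x\sigma_x^2)^2=O(1/G)$.

The two half-cell estimators have the same mean. Their difference is therefore $\mathcal L_x^{(1)}-\mathcal L_x^{(2)}$ plus a remainder with second moment $o(1/\mu)$. The leading term has second moment $4\sigma_x^2$ and fourth moment $O(\mu^{-2})$. The Chebyshev and Cauchy–Schwarz inequalities give $\widehat\sigma^2/\sigma^2\to_p1$.

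(b) Write $J=J_{2P-1}$. Either $J=1$ or $J\log(1+J/\mu)\le\log(2G)$. Hence $J\lesssim\sqrt{\mu\log(2G)}+\log(2G)$. If the claim fails, Theorem 3 gives $G\mu\lesssim J^{2P+2}$ along a subsequence. Then $G\lesssim\mu^P\log^{2P+2}(2G)$, so $\log G\lesssim\log\mu$ and $J^2\lesssim\mu\log\mu$. It follows that $G\lesssim\mu^P\log^{P+1}\mu$, a contradiction. ∎

**Proof of Theorem 5.** Let

$$
k_J(\vartheta):=\left\{\frac{\sin((J+1)\vartheta/2)}{(J+1)\sin(\vartheta/2)}\right\}^2 .
$$

We use the Selberg polynomials for the arc $[0,\pi]$ (Vaaler, 1985; Montgomery, 1994, Chapter 1). These are real trigonometric polynomials $\mathcal T^\pm$ of degree at most $J$ with

$$
\mathcal T^-(\vartheta)\le\mathbb 1(\sin\vartheta\ge0)\le\mathcal T^+(\vartheta),\qquad \mathcal T^+(\vartheta)-\mathcal T^-(\vartheta)=k_J(\vartheta)+k_J(\vartheta-\pi).
$$

Define $S_J^\pm(2\sin\vartheta):=\{\mathcal T^\pm(\vartheta)+\mathcal T^\pm(\pi-\vartheta)\}/2$. These are polynomials of degree at most $J$. On $[-2,2]$, they satisfy

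$$
S_J^-\le H\le S_J^+,\qquad |S_J^\pm|\le3,\qquad S_J^+(t)-S_J^-(t)\lesssim(1+J|t|)^{-2}.
$$

(a) By (1), $\mathrm E\widehat F(v;S_J^-)\le F(v)\le\mathrm E\widehat F(v;S_J^+)$. A trigonometric polynomial of degree $J$ bounded by $3$ on the real line is bounded by $3e^{J|\mathrm{Im}\,\vartheta|}$ in the complex plane. The Cauchy argument of Lemma 2 thus gives

$$
|(S_J^\pm)^{(k)}(t)|/k!\le3e^{k/2}(2J/k)^k,\qquad |t|\le1.
$$

By (7), the first bound in (6) and Lemma 1(b),

$$
\mathrm{Var}\,\widehat F(v;S_J^\pm)\le9\{1+\Sigma_{2e}(J)\}/G\le9(1+6J/\mu)^J/G .
$$

By Chebyshev's inequality, with probability at least $1-\alpha$, all $2J$ statistics in the band are within $z_\alpha$ of their means. Monotonicity of $F$ then gives coverage at every $v$.

(b) The function $v\mapsto(1+J|t(v)|)^{-2}$ is unimodal and bounded by one. Its sum over the grid is therefore at most $2$ plus $J/(4B)$ times its integral over $I$. As in (9), the expectation of this bound is $O(1)$. Hence

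$$
\sum_l|\mathrm E\widehat F(v_l;S_J^\pm)-F(v_l)|\lesssim1 .
$$

The increments of $F$ over the grid sum to at most one, and each statistic has standard deviation at most $z_\alpha$. The expected area is thus $O(1/J+z_\alpha)$.

Suppose $J_3\ge6$. If $J_3^2\ge\mu$, then $J_3^3\le J_3^3\Gamma(J_3)\le G$. Otherwise $J_3^3\le\mu^{3/2}\le G$. In both cases $J_3^3(1+\Gamma(J_3))\le2G$, so $z_\alpha\lesssim1/J_3$. If $J_3<6$, the area is at most $4B\lesssim1/J_3$.

It remains to compare $J_3$ with $J_*$. For $G\ge\max\{3,\mu^2\}$, (2) gives $J_3\asymp J_1$. Also $J_1\ge\sqrt\mu/2$, since $(\sqrt\mu/2)\,\Gamma(\sqrt\mu/2)\le G$. For $\mu^2\le G\le2$, both $J_3$ and $J_*$ are bounded. Thus $J_3\asymp J_*$. ∎
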